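# Computing the Diagonal of the Forest Matrix of a Digraph in $\widetilde O(m+n/\epsilon)$ Time via Record Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal of the forest matrix $\Omega=(I+L)^{-1}$ is a basic quantity in network analysis. For a digraph with $n$ nodes and $m$ arcs, Sun and Zhang approximate it to relative error $\epsilon$ in time $\widetilde O(n/\epsilon^2)$ by sampling spanning forests. We obtain the same guarantee on every simple digraph in time
$$\widetilde O\big(m+\min\{\,n/\epsilon,\ m^{2/3}n^{1/3}\epsilon^{-2/3}\}\big).$$
We order the nodes at random and charge each closed walk to its largest node. Our first algorithm, RFL, solves small linear systems around each node and uses the solutions as control variates. Our second algorithm, RFL+, replaces exact matrix products by products sampled inside expanders. We also prove that $\Omega(\min\{m,n/\epsilon^2\})$ queries to the graph are necessary. Up to logarithmic factors, we therefore improve the earlier bound at every density where improvement is possible, and determine the complexity of the problem for all $m\ge n/\epsilon$.

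## 1 Introduction

For a graph with Laplacian $L$, the forest matrix $\Omega=(I+L)^{-1}$ counts spanning rooted forests [3] and gives the equilibrium of the Friedkin–Johnsen opinion model [11]. Its diagonal determines forest closeness centrality [12, 16]. The entry $\omega_{ii}$ is fixed within a factor of two by the out-degree of $i$, so the further information it carries appears only at higher accuracy. This makes the dependence of the running time on $\epsilon$ important.

The best bound we know for digraphs is the main theorem of Sun and Zhang [21]. Their algorithm SCFV+ draws $O(\epsilon^{-2}\log(2/\delta))$ spanning converging forests, each in expected time $O(n)$. It estimates each $\omega_{ii}$ to relative error $\epsilon$ with probability $1-\delta$. Its estimator has relative variance at most $1/8$. To go below $n/\epsilon^2$, we construct estimators whose variance decreases as more time is spent on preprocessing. Our contributions are as follows.

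(i) We express $\omega_{ii}$ through the records of a random walk. This leads to RFL, which runs in time $\widetilde O(m+m^{2/3}n^{1/3}\epsilon^{-2/3})$ (Theorem 5.3). On sparse digraphs this is $\widetilde O(n\epsilon^{-2/3})$, whatever the maximum degree.

(ii) We develop a sampled matrix product whose error is small against the Green functions that arise in this expression. This leads to RFL+, which runs in time $\widetilde O(m+n/\epsilon)$ (Theorem 6.6).

(iii) We prove an unconditional lower bound of $\Omega(\min\{m,n/\epsilon^2\})$ (Theorem 7.1).

The table compares the bounds, omitting logarithmic factors.

| Average degree $m/n$ | SCFV+ [21] | This paper | Lower bound |
|---|---|---|---|
| $1$ to $\epsilon^{-1/2}$ | $n/\epsilon^2$ | $m^{2/3}n^{1/3}\epsilon^{-2/3}$ | $m$ |
| $\epsilon^{-1/2}$ to $\epsilon^{-1}$ | $n/\epsilon^2$ | $n/\epsilon$ | $m$ |
| $\epsilon^{-1}$ to $\epsilon^{-2}$ | $n/\epsilon^2$ | $m$ | $m$ |
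| above $\epsilon^{-2}$ | $n/\epsilon^2$ | no gain possible | $n/\epsilon^2$ |

All proofs are in the appendix.

## 2 Related Work

For undirected graphs, the algorithms of [12, 16] use Laplacian solvers and take time $\widetilde O(m/\epsilon^2)$. Sun and Zhang [21] handled digraphs with Wilson's algorithm [24]. Their forest sampling has been extended to evolving graphs [23] and signed graphs [22].

In an undirected graph, $\omega_{ii}$ is the effective resistance between $i$ and an added universal node. The algorithm of Chu et al. [4] therefore computes the diagonal in time $m^{1+o(1)}+n^{1+o(1)}\epsilon^{-3/2}$. Our bound improves on this as well. Time $\widetilde O(m/\epsilon)$ is known for resistances in expanders [10].

Cui, Wei and Yang [8] estimate one resistance to additive error $\epsilon$ in time $\epsilon^{-2/3}$ times a power of the inverse spectral gap. The exponent $2/3$ is thus already known for bounded-degree undirected graphs. Li and Yang [18] combine local potentials with sampled corrections, and bound the resistance error in aggregate over the edges. Our guarantee holds for each entry and needs no symmetry, degree bound or spectral gap.

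Several of our ingredients have earlier sources.

- Correcting a local solution by random walks is the bidirectional method [19], a form of martingale control variate [13]. Local solves on selected node sets appear in [8, 18].
- Random orders underlie least-element lists [5] and approximate elimination [17]. Eulerian scaling is from [7].
- Centering vectors inside expanders is the source of the $1/\epsilon$ rate in spectral sketches [1, 4, 15].
- Our square-root energy estimate uses a standard entropy inequality [9]. Shifted square roots of potentials also appear in [18].

## 3 Preliminaries

### 3.1 Graph and Forest Matrix

Let $(V,E)$ be a simple unweighted digraph with $n$ nodes and at most $m$ arcs, where $n\le m\le n^2$. Let $A$ be its adjacency matrix, $D$ the diagonal matrix of out-degrees $d_i$, and $L=D-A$. The matrix $\Omega=(I+L)^{-1}=(\omega_{ij})$ is nonnegative and row stochastic. The $(i,i)$ entry of $\Omega(I+L)=I$ gives
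$$z_i:=(1+d_i)\omega_{ii}=1+\sum_j\omega_{ij}A_{ji}\in[1,2].$$
It therefore suffices to estimate each $z_i$ to additive error $\epsilon$.

Arithmetic operations have unit cost, and $\widetilde O$ hides powers of $\log(n/\epsilon)$. All integer parameters below are at most $(n/\epsilon)^{O(1)}$. We assume that $n$ exceeds an absolute constant. We write $\mathbf e_u$ for a standard basis vector.

### 3.2 Linear Solvers and Random Walks

**Lemma 3.1** ([6], with [7, Theorem 42]). *Let $K$ be a row or column diagonally dominant matrix of order at most $n$, with $\|K\|_2,\|K^{-1}\|_2\le n^{O(1)}$. Given $b$ and $\xi\in(0,1)$, one can find $y$ with $\|y-K^{-1}b\|_2\le\xi\|K^{-1}b\|_2$ in expected time $\mathrm{nnz}(K)\,\mathrm{polylog}(n/\xi)$.*

The published solver may fail with small probability. Checking its residual and repeating gives the form above.

**Lemma 3.2.** *In expected time $\widetilde O(m)$ one can find integers $1\le x_u\le 2n^2+1$ such that all row sums and column sums of $M=\mathrm{diag}(x)(I+L)$ are at least $1$.*

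Write $M=\Pi-W$, where $W=\mathrm{diag}(x)A$ and $\Pi$ is diagonal with entries $\pi_u=x_u(1+d_u)$. The matrices $P=\Pi^{-1}W$ and $P^*=\Pi^{-1}W^\top$ have row sums below $1$. They define the *forward* and *reverse* walks, which are killed with the missing probability. A star always denotes the object obtained by replacing $M$ with $M^\top$.

For $S\subseteq V$, let $M_S^{-1}$ be the inverse of the principal submatrix on $S$, padded with zeros, and put $G_S=M_S^{-1}\Pi$. Then $G_S(u,v)$ is the expected number of visits to $v$ by a forward walk from $u$ before it leaves $S$ or is killed. We have
$$\pi_uG_S(u,v)=\pi_vG_S^*(v,u),\qquad G_S(u,v),\,G_S^*(u,v)\le G_V(v,v)=z_v\le2. \tag{1}$$
In particular, either walk returns to its starting node with probability at most $1/2$.

Put $\mathcal E(f)=\sum_{(u,v)\in E}W_{uv}(f_u-f_v)^2$. We use the energy norm
$$\|f\|^2=f^\top Mf=\tfrac12\mathcal E(f)+\tfrac12\sum_u(M\mathbf 1+M^\top\mathbf 1)_uf_u^2 \tag{2}$$
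and its dual $\|b\|_-=\sup_{f\ne0}f^\top b/\|f\|$. Since $\|f\|_2\le\|f\|\le n^{O(1)}\|f\|_2$, Lemma 3.1 applies to every principal submatrix of $M$.

## 4 Record Forest Sampling

### 4.1 Record Interpretation of the Diagonal

Group the nodes into $J=O(\log n)$ classes by $\lfloor\log_2\pi_u\rfloor$. Order the classes increasingly, and order each class uniformly at random, independently. Rename the nodes $1,\dots,n$ in this order, and let $[w]=\{1,\dots,w\}$. Then
$$\beta_{iw}:=\pi_i/\pi_w\le2\qquad\text{for } i\le w.$$

A *record* of a walk is a node larger than all nodes visited before it. The starting node counts as a record. Let $\psi_w(u)$ be the probability that $w$ is a record of the forward walk from $u$. Put
$$g_w=G_{[w]}(\cdot,w),\qquad \gamma_w=g_w(w)=g_w^*(w)\in[1,2].$$
The strong Markov property gives $g_w=\gamma_w\psi_w$.

**Lemma 4.1.** *With $f_w(i)=\beta_{iw}\,g_w(i)\,g_w^*(i)$, we have $z_i=\sum_w f_w(i)/\gamma_w$.*

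A *$w$-walk* is a forward walk stopped at the time $T$ when it leaves $[w]$ or is killed. It visits $X_0,\dots,X_{T-1}$ and starts at $w$ unless stated otherwise. We write $\mathbb E_i$ for a start at $i$. By (1), a $w$-walk makes $\beta_{iw}g_w^*(i)$ visits to $i$ in expectation, and a reverse $w$-walk makes $\beta_{iw}g_w(i)$.

### 4.2 Sampling Record Forests

To draw a *record forest*, run an independent $w$-walk for every $w$. The parent of $w$ is the node at which its walk leaves $[w]$. If the walk is killed first, $w$ is a root. Each node counts as its own ancestor.

Fix an integer $k\ge1$ and set
$$q=\lceil8k\ln(100n^2)\rceil,\qquad \Lambda=J\log_2(n+1)+\log_2(200n(q+1)),\qquad \Gamma=2q\Lambda.$$
Thus $\Lambda=\widetilde O(1)$ and $\Gamma=\widetilde O(k)$. Draw $q$ forward and $q$ reverse record forests. Let $c_w(u)$ count those in which $w$ is an ancestor of $u$, and put $U_w=\{u:c_w(u)>0\}$. Then $w\in U_w\subseteq[w]$.

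**Lemma 4.2.** *The counts can be computed in expected time $\widetilde O(m+nk)$. With probability at least $0.98$, the following hold for all $u$:*

*(a) $\sum_w\psi_w(u)\le\Lambda$, $\ \sum_w\psi_w^*(u)\le\Lambda$, and $\sum_wc_w(u)\le\Gamma$.*

*(b) $k(\psi_w(u)+\psi_w^*(u))\le1+c_w(u)$ for all $w$.*

*Under (a), running one new $w$-walk and one new reverse $w$-walk for every $w$ takes at most $8\Lambda n$ steps in expectation.*

In all later lemmas, the order and the counts are fixed and satisfy (a) and (b).

### 4.3 From Walks to Estimators

Both algorithms estimate $f_w$ and $\gamma_w$ separately and combine the results as follows.

**Lemma 4.3.** *Let $F_w(i)$ be unbiased estimators of $f_w(i)$, independent over $w$. Let the family of variables $\hat\gamma_w\in[1,2]$ be independent of them. Then $\hat z_i=\sum_wF_w(i)/\hat\gamma_w$ satisfies*
$$\mathbb E(\hat z_i-z_i)^2\le\sum_w\mathrm{Var}\,F_w(i)+4\max_w\mathbb E(\hat\gamma_w-\gamma_w)^2 .$$

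The next lemma lets one walk serve every node that it visits.

**Lemma 4.4.** *Let $\tau\le T$ be a stopping time of a forward or reverse $w$-walk, and let $\phi$ be the expected number of visits to $i$ before $\tau$. For a real function $\Xi$ of a path, put $Y=\sum_{t<\tau:\,X_t=i}\Xi(X_t,\dots,X_{T-1})$. Then*
$$\mathbb EY=\phi\,\mathbb E_i\Xi,\qquad \mathbb EY^2\le12\,\phi\,\mathbb E_i\Xi^2 .$$

## 5 Estimator with Local Solves

### 5.1 Local Solutions and Residuals

Fix $w$ and drop it from $U_w$, $g_w$ and $\psi_w$. Define the local solution $a^\circ=G_U(\cdot,w)$. Its residual $r^\circ$ equals $Pa^\circ$ on $[w]\setminus U$ and zero elsewhere.

**Lemma 5.1.** *We have $r^\circ\ge0$ and $g-a^\circ=G_{[w]}r^\circ$. Moreover, $0\le g-a^\circ\le2/k$ entrywise, and $\|g-a^\circ\|^2\le2\pi_w/k$.*

Take a $w$-walk $X$ and an independent reverse $w$-walk $X^*$. Let $R_t=\sum_{t\le j<T}r^\circ(X_j)$, and define $R_t^*$ likewise. Let $\tau$ be the time at which $X^*$ leaves $U$ or is killed. Our estimator of $f_w(i)$ is
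$$\beta_{iw}\,a^\circ(i)\,a^{\circ*}(i)+\sum_{t<T:\,X_t=i}R_t+\sum_{t<\tau:\,X_t^*=i}R_t^* . \tag{3}$$
One backward pass over each walk computes the two sums for all $i$.

> **Algorithm 1: RFL$(k,l)$**
> 1. Compute $M$, the order and the counts.
> 2. For each $w$:
>    - Compute $a^\circ$ and $a^{\circ*}$ by Lemma 3.1, together with their residuals.
>    - Let $F_w$ be the average of $l$ independent copies of (3).
>    - Average $a^\circ(w)+R_0$ over $l$ new $w$-walks, and clip the result to $[1,2]$ to get $\hat\gamma_w$.
> 3. Return $\hat z_i/(1+d_i)$ for each $i$.

### 5.2 Variance and Running Time

**Lemma 5.2.** *With exact solves, Algorithm 1 satisfies $\mathbb E(\hat z_i-z_i)^2\le800\Lambda/(k^2l)$.*

The solves cost $\widetilde O(mk)$ and the walks cost $\widetilde O(nl)$. Balancing these costs gives our first theorem.

**Theorem 5.3.** *For every simple digraph and all $\epsilon,\delta\in(0,1)$, one can compute numbers $\hat\omega_i$ such that, with probability at least $1-\delta$,*
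$$(1-\epsilon)\omega_{ii}\le\hat\omega_i\le(1+\epsilon)\omega_{ii}\qquad\text{for all } i\in V, \tag{4}$$
*in time $\widetilde O\big((m+m^{2/3}n^{1/3}\epsilon^{-2/3})\log(2/\delta)\big)$.*

## 6 Sampled Residuals for Further Acceleration

RFL may read each arc $\widetilde O(k)$ times. We now reduce the cost of the solves from $\widetilde O(mk)$ to $\widetilde O(m+nk)$ by sampling arcs.

### 6.1 Sampled Matrix Product

For a set $B$ of arcs, let $V_B$ be its set of endpoints. Let $d_B(v)$ count the arcs of $B$ entering or leaving $v$. Let $\nu_B$ be the probability vector proportional to $d_B$, and write $\bar f_B=\nu_B^\top f$. The following lemma is a consequence of known results [14, 20].

**Lemma 6.1.** *There is $\rho=\mathrm{polylog}(n)\ge1$ such that the following can be computed in time $\widetilde O(m)$, with probability at least $0.99$.*

*(a) A partition of $E$ into pieces $B$, with each node in $O(\log^2n)$ of the sets $V_B$. Each piece has a number $\mu_B\ge\max_{(u,v)\in B}W_{uv}$ such that, for all $f$,*
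$$\mu_B\sum_{v}d_B(v)(f_v-\bar f_B)^2\le\rho\sum_{(u,v)\in B}W_{uv}(f_u-f_v)^2. \tag{5}$$

*(b) A row and column diagonally dominant matrix $H$ with $\widetilde O(n)$ nonzeros such that $\|(M-H)f\|_-\le\frac1{10}\|f\|$ for all $f$. The same holds for the transposes.*

Fix these objects and a node $w$. Define the sampling rates
$$\sigma=400\rho^2,\qquad s(v)=\sigma+c_w(v),\qquad S_B(v)=s(v)+\bar s_B,$$
and the positive semidefinite quadratic form
$$Q(f)=\sum_B\mu_B\sum_{v\in V_B}\frac{d_B(v)\,(f_v-\bar f_B)^2}{S_B(v)} .$$

Let $a$ be supported on $U$. Call $B$ *heavy* if $\nu_B(U)>1/2$. Put $\alpha_B=\bar a_B$ if $B$ is heavy, and $\alpha_B=0$ otherwise. If $W_B$ is the part of $W$ on $B$, then
$$W_Ba=\alpha_BW_B\mathbf 1+\Big(\sum_{(u,v)\in B}W_{uv}(a_v-\alpha_B)\Big)\nu_B+\sum_{(u,v)\in B}W_{uv}(a_v-\alpha_B)(\mathbf e_u-\nu_B). \tag{6}$$
We keep the first two terms exactly. Each summand of the last term is kept independently with probability
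$$p_{uv}=\min\{1,\ \ell_{uv}\max(S_B(u),S_B(v))\},\qquad \ell_{uv}=\frac1{d_B(u)}+\frac1{d_B(v)},$$
and is divided by $p_{uv}$ if kept. Let $\widetilde W(a)$ be the sum of the resulting vectors over all pieces.

**Lemma 6.2.** *The error $\zeta=\widetilde W(a)-Wa$ has mean zero, and for every fixed $y$,*
$$\mathbb E\|\zeta\|_-^2\le4\rho\,Q(a),\qquad \mathbb E(y^\top\zeta)^2\le Q(y)\,Q(a).$$
*After $\widetilde O(m)$ preprocessing, one such product for every $w$ can be sampled in total expected time $\widetilde O(nk)$. Any entry of a product can then be read in time $\widetilde O(1)$.*

The next lemma shows that $Q$ scales as $1/k$ on the Green functions we need. The product $Q(y)Q(a)$ will then give variance of order $1/k^2$. Put $\lambda=\ln(1+2k)$.

**Lemma 6.3.** *Every $f$ satisfies $Q(f)\le(\rho/\sigma)\|f\|^2$. If $y=G_S(\cdot,i)$ or $y=G_S^*(\cdot,i)$ with $i\in S$, and $1+ky\le\kappa s$ entrywise, then*
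$$Q(y)\le4\kappa\rho\lambda\pi_i/k .$$

### 6.2 Iteration and Estimator Analysis

The procedure CONTROL starts from $a=0$ and performs $\lceil\log_2k\rceil$ steps
$$a\leftarrow a+H_U^{-1}\big(\pi_w\mathbf e_w-\Pi a+\widetilde W(a)\big).$$
Each system is solved to relative error $1/10$ in the energy norm. The procedure returns $a$ and
$$r=\mathbf e_w-a+\Pi^{-1}\widetilde W(a).$$
Every product, including the last, uses new samples. Put $\theta=\rho^2\lambda/k=\widetilde O(1/k)$.

**Lemma 6.4.** *Let $\zeta$ be the error of the last product. Then $G_{[w]}r=g-a+M_{[w]}^{-1}\zeta$. Each of $\mathbb E\|a-g\|^2$, $\mathbb EQ(a)$ and $\mathbb E\|\zeta\|_-^2$ is $O(\theta\pi_w)$.*

The vector $a$ no longer counts the visits of a stopped walk, so (3) must be replaced. Run $k$ independent $w$-walks, all using the same pair $(a,r)$, and now let $R_t=\sum_{t\le j<T}r(X_j)$. Let $C(i)$ be the average number of visits to $i$. Let $Z(i)$ be the average of $\sum_{t<T:\,X_t=i}(a(i)+R_t)$. Construct $C^*$ and $Z^*$ independently, using $M^\top$, $H^\top$ and the reversed pieces. Set
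$$F_w(i)=Z(i)+Z^*(i)-\beta_{iw}^{-1}\,C(i)\,C^*(i). \tag{7}$$

> **Algorithm 2: RFL+$(k)$**
> 1. Compute $M$, the order, the counts, the pieces and $H$.
> 2. For each $w$:
>    - Run CONTROL and $k$ walks in each direction, and form $F_w$ by (7).
>    - With a new call to CONTROL and $k$ new $w$-walks, average $a(w)+R_0$. Clip the result to $[1,2]$ to get $\hat\gamma_w$.
> 3. Return $\hat z_i/(1+d_i)$ for each $i$.

**Lemma 6.5.** *The estimator (7) is unbiased for $f_w(i)$, and Algorithm 2 satisfies $\mathbb E(\hat z_i-z_i)^2=O(\Lambda\theta^2)$.*

**Theorem 6.6.** *For every simple digraph and all $\epsilon,\delta\in(0,1)$, estimates satisfying (4) with probability at least $1-\delta$ can be computed in time $\widetilde O((m+n/\epsilon)\log(2/\delta))$. Together with Theorem 5.3, this gives time*
$$\widetilde O\Big(\big(m+\min\{\,n/\epsilon,\ m^{2/3}n^{1/3}\epsilon^{-2/3}\}\big)\log(2/\delta)\Big).$$

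## 7 Lower Bound

Our algorithms read the whole graph, whereas SCFV+ need not. We show that the term $m$ is unavoidable whenever $m\le n/\epsilon^2$. A *query* asks for an in-degree or out-degree, for the $j$th in-neighbor or out-neighbor of a node, or whether a given arc is present.

**Theorem 7.1.** *There is a constant $C_0$ with the following property. Let $C_0n\le m\le n^2$ and $\epsilon\le1/C_0$. Suppose that, on every simple digraph with $n$ nodes and at most $m$ arcs, an algorithm estimates each $\omega_{ii}$ to relative error $\epsilon$ with probability at least $2/3$. Then on some such digraph it makes $\Omega(\min\{m,n/\epsilon^2\})$ queries in expectation.*

Hence RFL+ is optimal up to logarithmic factors for $n/\epsilon\le m\le n/\epsilon^2$, and SCFV+ is optimal for larger $m$.

## 8 Conclusions

After nearly linear preprocessing, we reduced the dependence on accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$ for all digraphs, and to $\epsilon^{-2/3}$ for sparse ones. For $m\ge n/\epsilon$, the complexity of the problem is $\min\{m,n/\epsilon^2\}$ up to logarithmic factors. For smaller $m$, a gap remains between our upper and lower bounds. The results are theoretical: the logarithmic factors are large, and we have not run experiments.

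## Appendix

### A.1 Proof of Lemma 3.2

Use Lemma 3.1 to compute $2n\,\Omega^\top\mathbf 1$ with entrywise error at most $1/2$, and round to the nearest integer vector $x$. The total entrywise error is at most $1$, so $x_u\le2n^2+1$.

Each column of $I+L$ has absolute sum at most $2n-1$. Hence $M^\top\mathbf 1=(I+L)^\top x\ge\mathbf 1$. Multiplying by $\Omega^\top$ shows that $x>0$, so $M\mathbf 1=x\ge\mathbf 1$. ∎

### A.2 Proof of Lemma 4.1

For $w\ge i$, the difference $G_{[w]}(i,i)-G_{[w-1]}(i,i)$ counts the visits to $i$ that a $w$-walk from $i$ makes from its first visit to $w$ onward. It therefore equals
$$\psi_w(i)\,G_{[w]}(w,i)=\frac{g_w(i)}{\gamma_w}\,\beta_{iw}\,g_w^*(i).$$
Sum over $w\ge i$. The terms $f_w(i)$ with $w<i$ are zero. ∎

### A.3 Proof of Lemma 4.2

By the strong Markov property, the ancestors of $u$ in a record forest have the law of the records of a walk from $u$. Let $N_u$ be their number.

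Fix a trajectory, whose law does not depend on the order. List its distinct nodes in one class by time of first visit. A record must be a left-to-right maximum of this list. In a uniform permutation, position $j$ is such a maximum with probability $1/j$, independently over $j$. Since the classes are ordered independently,
$$\mathbb E\,2^{N_u}\le\Big(\prod_{j\le n}(1+1/j)\Big)^J=(n+1)^J .$$
By Jensen's inequality, the same bound holds with $\sum_w\psi_w(u)=\mathbb E[N_u\mid\text{order}]$ in place of $N_u$. The reverse case is identical.

Over all nodes, forests and directions there are $2n(q+1)$ such quantities. By Markov's inequality, each exceeds $\Lambda$ with probability at most $1/(200n(q+1))$. Thus (a) fails with probability at most $0.01$.

Given the order, $c_w(u)$ is a sum of independent indicators with mean $qp$, where $p=\psi_w(u)+\psi_w^*(u)$. If $p\le1/k$, then (b) is trivial. Otherwise the Chernoff bound gives $c_w(u)\ge qp/2\ge kp$, except with probability $e^{-q/(8k)}\le1/(100n^2)$. Thus (b) fails with probability at most $0.01$.

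Given the order, the expected length of one walk in each direction for every $w$ is
$$\sum_{i,w}\beta_{iw}\big(g_w^*(i)+g_w(i)\big)\le4\sum_{i,w}\big(\psi_w^*(i)+\psi_w(i)\big).$$
This is at most $8\Lambda n$ under (a), and also on average over the order. Each step takes time $O(\log n)$ using stored prefix sums. Listing all ancestors takes expected time $\widetilde O(n)$ per forest. ∎

### A.4 Proof of Lemma 4.3

Condition on the $\hat\gamma_w$. Since $\hat\gamma_w\ge1$, the variance of $\hat z_i$ is at most $\sum_w\mathrm{Var}\,F_w(i)$. Its bias is at most $\sum_w(f_w(i)/\gamma_w)\,|\hat\gamma_w-\gamma_w|$ in absolute value. These coefficients are nonnegative and sum to $z_i\le2$. Minkowski's inequality then bounds the mean squared bias by $4\max_w\mathbb E(\hat\gamma_w-\gamma_w)^2$. ∎

### A.5 Proof of Lemma 4.4

Let $t_j$ be the time of the $j$th visit to $i$. Given $t_j<\tau$, the remaining path is a $w$-walk from $i$. Summing over $j$ gives the mean.

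Return probabilities are at most $1/2$, so $\Pr(t_j<\tau)\le2^{1-j}\phi$. By Minkowski's inequality,
$$(\mathbb EY^2)^{1/2}\le\sum_{j\ge1}\big(2^{1-j}\phi\,\mathbb E_i\Xi^2\big)^{1/2}=(2+\sqrt2)\,(\phi\,\mathbb E_i\Xi^2)^{1/2}.$$
Finally, $(2+\sqrt2)^2<12$. ∎

### A.6 Proof of Lemma 5.1

Clearly $r^\circ\ge0$. Let $h=g-a^\circ$, which is supported on $[w]$. On $[w]$ we have $(I-P)g=\mathbf e_w$ and $(I-P)a^\circ=\mathbf e_w-r^\circ$. Hence $h=G_{[w]}r^\circ\ge0$.

Also, $h(u)$ is the expected value of $g$ at the node where a walk from $u$ first lies outside $U$, with value zero if it is killed. Outside $U$, Lemma 4.2(b) gives $g\le2\psi\le2/k$. Hence $h\le2/k$.

The column sums of $M$ are nonnegative, so
$$0\le\mathbf 1^\top Ma^\circ=\pi_w-\sum_{u\notin U}(Wa^\circ)_u .$$
Thus $\sum_u\pi_ur^\circ(u)\le\pi_w$, and $\|h\|^2=\sum_uh(u)\pi_ur^\circ(u)\le2\pi_w/k$. ∎

### A.7 Proof of Lemma 5.2

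Let $h=g-a^\circ$. We have $\mathbb E_iR_0=h(i)$. Since $r^\circ\ge0$, the Markov property gives
$$\mathbb E_iR_0^2\le2\,\mathbb E_i\sum_{t<T}r^\circ(X_t)R_t=2\,\mathbb E_i\sum_{t<T}r^\circ(X_t)h(X_t)\le8/k^2 .$$

Write $\beta=\beta_{iw}$ and evaluate all vectors at $i\le w$. The expected numbers of terms in the two sums of (3) are $\beta g^*$ and $G_U^*(w,i)=\beta a^\circ$. By Lemma 4.4, the mean of (3) is
$$\beta a^\circ a^{\circ*}+\beta g^*(g-a^\circ)+\beta a^\circ(g^*-a^{\circ*})=\beta gg^*=f_w(i).$$
Its variance is at most $96\beta(g^*+a^\circ)/k^2\le384(\psi^*+\psi)/k^2$. Hence $\sum_w\mathrm{Var}\,F_w(i)\le768\Lambda/(k^2l)$.

The variable $a^\circ(w)+R_0$ has mean $\gamma_w$ and variance at most $8/k^2$. Clipping does not increase the error, so $\mathbb E(\hat\gamma_w-\gamma_w)^2\le8/(k^2l)$. Apply Lemma 4.3. ∎

### A.8 Proof of Theorem 5.3

Take $k=\lceil(n/(m\epsilon^2))^{1/3}\rceil$ and $l=\lceil32000\Lambda/(k\epsilon)^2\rceil$. Suppose that (a) and (b) of Lemma 4.2 hold. With exact solves, Lemma 5.2 and Markov's inequality give $|\hat z_i-z_i|\le\epsilon/2$ with probability at least $0.9$.

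The solves and residuals for $w$ take time nearly linear in $|U_w|$ plus the number of arcs incident to $U_w$. Each node lies in at most $\Gamma$ of these sets, so the total is $\widetilde O(mk)$. The walks take time $\widetilde O(nl)$, with all vectors stored sparsely. The expected time is therefore at most some
$$T_0=\widetilde O(mk+nl)=\widetilde O(m+m^{2/3}n^{1/3}\epsilon^{-2/3}).$$
We abort a run after time $10T_0$ and let it return zeros.

The walks do not depend on the solves. For fixed walks of total length at most $10T_0$, an entrywise error $\xi\le1$ in the local solutions changes each residual entry by at most $\xi$. It therefore changes $\hat z_i$ by at most $(nT_0)^{O(1)}\xi$, because all denominators $\hat\gamma_w$ are at least $1$. Taking $\xi$ to be a sufficiently high fixed power of $\epsilon/n$ makes this change at most $\epsilon/2$, at polylogarithmic cost.

For each $i$, a run thus fails with probability at most $0.02+0.1+0.1<1/4$. Take coordinatewise medians of $O(\log(n/\delta))$ independent runs. Hoeffding's inequality and a union bound give (4). ∎

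### A.9 Proof of Lemma 6.1

(a) We use expander decomposition [20]. For some $\varphi=1/\mathrm{polylog}(n)$, it partitions the nodes of an undirected graph so that every part induces a graph of conductance at least $\varphi$, and at most half the edges join different parts. It runs in nearly linear time and succeeds with high probability.

Split $E$ into $O(\log n)$ classes with weights in $(\mu/2,\mu]$, where $\mu$ is a power of two. Decompose the underlying simple undirected graph of each class. The arcs inside each part form a piece with $\mu_B=\mu$. Repeat on the remaining arcs. After $O(\log n)$ rounds none remain.

The numbers $d_B(v)$ are at most twice the undirected degrees. Cheeger's inequality therefore gives
$$\min_\alpha\sum_vd_B(v)(f_v-\alpha)^2\le\frac4{\varphi^2}\sum_{(u,v)\in B}(f_u-f_v)^2 .$$
The minimum is attained at $\bar f_B$, so (5) holds with $\rho=8/\varphi^2$.

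(b) Add a node $o$, with arcs $(u,o)$ of weight $(M\mathbf 1)_u$ and arcs $(o,u)$ of weight $(M^\top\mathbf 1)_u$. The resulting weighted digraph is Eulerian: in-weight equals out-weight at every node. Its weights are polynomially bounded integers. Its Laplacian $\widehat M$ restricts to $M$ on $V$.

For such a digraph, [14, Theorem 2] computes, in time $\widetilde O(m)$ and with high probability, an Eulerian Laplacian $\widehat H$ with $\widetilde O(n)$ nonzeros such that
$$|y^\top(\widehat M-\widehat H)f|\le\tfrac1{10}\,(y^\top\widehat My)^{1/2}(f^\top\widehat Mf)^{1/2}\qquad\text{for all } y,f.$$
Let $H$ be its restriction to $V$, and take vectors vanishing at $o$. ∎

### A.10 Proof of Lemma 6.2

The mean is zero by construction. We first show that
$$\sum_B\mu_B\sum_{v\in V_B}\frac{d_B(v)(a_v-\alpha_B)^2}{S_B(v)}\le2Q(a). \tag{8}$$
A heavy piece contributes exactly its term of $Q(a)$. For any other piece, consider the probability weights proportional to $d_B(v)/S_B(v)$. Since $S_B$ takes its minimum at every node outside $U$, these weights give $U$ mass at most $1/2$. By Cauchy–Schwarz, the squared mean of $a$ is at most half its second moment. The second moment is therefore at most twice the variance, and hence at most twice the mean squared deviation from $\bar a_B$. This proves (8).

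*Moments.* By independence, for any positive semidefinite quadratic form $\Phi$,
$$\mathbb E\,\Phi(\zeta)=\sum_B\sum_{(u,v)\in B}\Big(\frac1{p_{uv}}-1\Big)W_{uv}^2\,(a_v-\alpha_B)^2\,\Phi(\mathbf e_u-\nu_B).$$
If $p=\min(1,t)$, then $1/p-1\le\min(1/t,1/t^2)$. Hence
$$\frac1{p_{uv}}-1\le\frac{d_B(u)}{S_B(v)},\qquad \frac1{p_{uv}}-1\le\frac{d_B(u)\,d_B(v)}{4\,S_B(u)\,S_B(v)} .$$
By (5) and (2), $\|\mathbf e_u-\nu_B\|_-^2\le2\rho/(\mu_Bd_B(u))$. The first bound and (8) now give $\mathbb E\|\zeta\|_-^2\le4\rho Q(a)$.

Each ordered pair is an arc at most once, so the second bound gives
$$\mathbb E(y^\top\zeta)^2\le\frac14\sum_B\Big(\mu_B\sum_u\frac{d_B(u)(y_u-\bar y_B)^2}{S_B(u)}\Big)\Big(\mu_B\sum_v\frac{d_B(v)(a_v-\alpha_B)^2}{S_B(v)}\Big)\le Q(y)Q(a).$$

*Running time.* Store $d_B$ and the row and column sums of each $W_B$. At each $v\in V_B$, group the incident arcs into $O(\log n)$ buckets in which $\ell$ varies by at most a factor of two. Let $\ell_B(v)\ge1$ be the sum of $\ell$ over these arcs. Then $\sum_v\ell_B(v)=2|V_B|$.

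Call $v\in V_B$ *active* for $w$ if $v\in U$ or $B$ is heavy. Pieces with no active node contribute zero. All scalars in (6), and $\bar s_B$, can be computed from the active nodes and the stored sums.

Assign each arc to its endpoint with larger $S_B$, breaking ties toward the head. A nonzero summand of (6) has an active head. If it is assigned to its tail, that tail lies in $U$. It therefore suffices to sample at active nodes.

At an active node $v$, select each incident arc independently with probability $\min(1,\ell\,S_B(v))$, and discard those not assigned to $v$. Geometric skips and rejection within the buckets do this in expected time $\widetilde O(S_B(v)\ell_B(v))$.

By Lemma 4.2(a), $v$ lies in at most $\Gamma$ sets $U_w$, and $B$ is heavy for at most $2\Gamma$ nodes $w$. The sum of $S_B(v)$ over all $w$ for which $v$ is active is thus at most $6\sigma\Gamma+2\Gamma=\widetilde O(k)$. Summing over $v$ and $B$ gives $\widetilde O(nk)$.

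The output is a sparse vector, plus multiples of the stored vectors $W_B\mathbf 1$ and $\nu_B$. Reading one entry involves only the $O(\log^2n)$ pieces containing that node. ∎

### A.11 Proof of Lemma 6.3

Since $S_B\ge2\sigma$, (5) and (2) give $Q(f)\le\rho\,\mathcal E(f)/(2\sigma)\le(\rho/\sigma)\|f\|^2$.

For the second claim, put $f=y+1/k$. Then $Q(y)=Q(f)$ and $f\le\kappa s/k$. Hence
$$(f_v-\bar f_B)^2\le2(f_v+\bar f_B)\Big(\sqrt{f_v}-\sqrt{\bar f_B}\Big)^2\le\frac{2\kappa}k\,S_B(v)\Big(\sqrt{f_v}-\sqrt{\bar f_B}\Big)^2 .$$
Under $\nu_B$ we have $\mathbb E\sqrt f\le\sqrt{\bar f_B}$, and so
$$\mathbb E\Big(\sqrt f-\sqrt{\bar f_B}\Big)^2=2\bar f_B-2\sqrt{\bar f_B}\;\mathbb E\sqrt f\le2\,\mathrm{Var}\sqrt f .$$
Applying (5) to $\sqrt f$ gives $Q(y)\le(4\kappa\rho/k)\,\mathcal E(\sqrt f)$.

It remains to prove $\mathcal E(\sqrt f)\le\lambda\pi_i$. By symmetry assume $y=G_S(\cdot,i)$. Work in the Eulerian digraph of Section A.9, with $y(o)=0$ and with $W$ extended to the new arcs. On $S$ we have $\widehat Mf=\pi_i\mathbf e_i$, and outside $S$ we have $\ln(kf)=0$. Therefore
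$$\lambda\pi_i\ge\pi_i\ln(1+ky_i)=\sum_{u,v}W_{uv}(f_u-f_v)\ln(kf_u)=\sum_{u,v}W_{uv}\Big(f_v\ln\frac{f_v}{f_u}-f_v+f_u\Big).$$
The last equality uses the Eulerian identity $\sum_{u,v}W_{uv}(h_u-h_v)=0$, for $h=f\ln(kf)$ and for $h=f$.

From $\ln t\le t-1$ with $t=\sqrt{f_u/f_v}$, we get $f_v\ln(f_v/f_u)\ge2f_v-2\sqrt{f_uf_v}$. Each bracket is thus at least $(\sqrt{f_u}-\sqrt{f_v})^2$. ∎

### A.12 Proof of Lemma 6.4

We have $r=\mathbf e_w-(I-P)a+\Pi^{-1}\zeta$, and $a$ is supported on $[w]$. Applying $G_{[w]}$ gives the identity.

Lemma 4.2(b) gives $1+kg\le3s$, so $Q(g)\le12\rho\lambda\pi_w/k$ by Lemma 6.3. For any iterate $a$, put $e=a-a^\circ$, and let $\zeta$ denote the error of the product taken at $a$. Lemma 5.1 gives $\|a-g\|^2\le2\|e\|^2+4\pi_w/k$. Using $Q(a)\le2Q(g)+2Q(a-g)$ and Lemmas 6.2 and 6.3, we obtain
$$Q(a)\le\frac{4\rho}\sigma\|e\|^2+O\Big(\frac{\theta\pi_w}{\rho}\Big),\qquad \mathbb E\big[\|\zeta\|_-^2\mid a\big]\le\frac1{25}\|e\|^2+O(\theta\pi_w). \tag{9}$$

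Lemma 6.1(b) gives $h^\top Hh\ge\frac9{10}\|h\|^2$ for all $h$, and $\|H\|_2\le n^{O(1)}$. So Lemma 3.1 applies to $H_U$. For $h=H_U^{-1}b$ we have $h^\top Hh=h^\top b$, which yields $\|H_U^{-1}b\|\le\frac{10}9\|b\|_-$.

On $U$ we have $Ma^\circ=\pi_w\mathbf e_w$. An exact step would therefore produce the error
$$e'=H_U^{-1}\big((H-M)e+\zeta\big),\qquad \|e'\|\le\tfrac19\|e\|+\tfrac{10}9\|\zeta\|_- .$$
The solver adds an error of norm at most $\frac1{10}\|e'-e\|$. The new error $e''$ thus satisfies $\|e''\|\le\frac14\|e\|+\frac54\|\zeta\|_-$. By (9),
$$\mathbb E\big[\|e''\|^2\mid a\big]\le\tfrac18\|e\|^2+\tfrac{25}8\,\mathbb E\big[\|\zeta\|_-^2\mid a\big]\le\tfrac14\|e\|^2+O(\theta\pi_w).$$
Initially $\|e\|^2=\pi_wa^\circ(w)\le2\pi_w$. After $\lceil\log_2k\rceil$ steps, $\mathbb E\|e\|^2=O(\theta\pi_w)$. The three bounds follow from Lemma 5.1 and (9). ∎

### A.13 Proof of Lemma 6.5

Fix $i\le w$ and write $\beta=\beta_{iw}$. For a $w$-walk from $i$, put $\Xi=a(i)+R_0-g(i)$. Let $y=G_{[w]}^*(\cdot,i)$. By Lemma 6.4, the mean of $\Xi$ given $(a,r)$ is
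$$\eta=(M_{[w]}^{-1}\zeta)_i=y^\top\zeta/\pi_i .$$
In particular, $\mathbb E\eta=0$.

*Step 1: $\mathbb E\,\Xi^2=O(\theta/\beta)$.* Condition on $(a,r)$. Let $h=G_{[w]}r$, with value zero outside $[w]$ and after killing. Since $r=h-Ph$ on $[w]$,
$$R_0-h(i)=\sum_{t<T}\big(h(X_{t+1})-(Ph)(X_t)\big).$$
The summands are bounded martingale differences and $\mathbb ET<\infty$. By (1), $G_{[w]}(i,u)\le2\pi_u/\pi_i$. The killing probability at $u$ is $(M\mathbf 1)_u/\pi_u$. Therefore
$$\mathrm{Var}_iR_0\le\sum_uG_{[w]}(i,u)\,\mathbb E_u\big(h(X_1)-h(u)\big)^2\le\frac2{\pi_i}\Big(\mathcal E(h)+\sum_u(M\mathbf 1)_uh_u^2\Big)\le\frac{4\|h\|^2}{\pi_i}.$$

The vector $v=M_{[w]}^{-1}\zeta$ satisfies $\|v\|^2=v^\top\zeta$, so $\|v\|\le\|\zeta\|_-$. Hence $\|h\|\le\|g-a\|+\|\zeta\|_-$. Also $\|y\|^2=\pi_iy_i\le2\pi_i$, so $\eta^2\le2\|\zeta\|_-^2/\pi_i$. Lemma 6.4 now gives $\mathbb E\,\Xi^2=O(\theta\pi_w/\pi_i)$.

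*Step 2: $g^*(i)\,\mathbb E\eta^2=O(\theta^2/\beta)$.* Assume $g^*(i)>0$. A reverse $w$-walk from $u$ reaches $i$ with probability $y_u/y_i\ge y_u/2$. Hence $g^*(u)\ge y_u\,g^*(i)/2$. With Lemma 4.2(b), this gives
$$g^*(i)(1+ky_u)\le2+4k\psi^*(u)\le6s(u).$$
Lemma 6.3 with $\kappa=6/g^*(i)$ yields $g^*(i)Q(y)=O(\theta\pi_i)$. By Lemmas 6.2 and 6.4,
$$g^*(i)\,\mathbb E\eta^2\le g^*(i)\,Q(y)\,\mathbb EQ(a)/\pi_i^2=O(\theta^2\pi_w/\pi_i).$$

*Step 3: the estimator.* Evaluate all vectors at $i$. Expanding shows that
$$F_w-f_w=(Z-Cg)+(Z^*-C^*g^*)-\beta^{-1}(C-\beta g^*)(C^*-\beta g). \tag{10}$$
Given $(a,r)$, the first term is an average of $k$ independent copies of the variable $Y$ of Lemma 4.4, with $\tau=T$ and $\phi=\beta g^*$. Its conditional mean is $\phi\eta$, so its mean is zero. By Steps 1 and 2, together with $\beta\le2$ and $1/k\le\theta$,
$$\mathbb E(Z-Cg)^2\le\frac{12\phi}k\,\mathbb E\,\Xi^2+\phi^2\,\mathbb E\eta^2=O(\theta^2g^*).$$
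By symmetry, the second term of (10) has mean zero and second moment $O(\theta^2g)$.

The third term is a product of independent centered variables. By Lemma 4.4 with $\Xi=1$, its second moment is at most $144gg^*/k^2$. Hence $F_w(i)$ is unbiased, with variance $O(\theta^2(\psi_w(i)+\psi_w^*(i)))$. These variances sum to $O(\Lambda\theta^2)$.

Finally, take $i=w$ in Steps 1 and 2, so that $\beta=1$ and $g^*(w)\ge1$. This gives
$$\mathbb E(\hat\gamma_w-\gamma_w)^2\le\mathbb E\,\Xi^2/k+\mathbb E\eta^2=O(\theta^2).$$
Lemma 4.3 completes the proof. ∎

### A.14 Proof of Theorem 6.6

The conclusions of Lemmas 4.2 and 6.1 hold together with probability at least $0.97$. Suppose they hold. By Lemma 6.5, some $k=\widetilde O(1/\epsilon)$ makes $\mathbb E(\hat z_i-z_i)^2\le\epsilon^2/10$. Solver error is already included in this bound.

For each $w$, the algorithm takes $O(\log(2k))$ sampled products and solves. The products cost $\widetilde O(nk)$ in total by Lemma 6.2. The solves cost $\widetilde O(nk)$ because
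$$\sum_w\mathrm{nnz}(H_{U_w})\le\Gamma\,\mathrm{nnz}(H).$$
The walks have expected total length $O(\Lambda nk)$, and each step reads one residual entry in time $\widetilde O(1)$. The vector $F_w$ vanishes at unvisited nodes. One run therefore takes expected time $\widetilde O(m+n/\epsilon)$.

Abort a run at ten times this bound. For each $i$, it fails with probability at most $0.03+0.1+0.1<1/4$. Coordinatewise medians of $O(\log(n/\delta))$ independent runs give (4). ∎

### A.15 Proof of Theorem 7.1

Let $b=\lfloor c\min\{m/n,\epsilon^{-2}\}\rfloor$, where $c\le1/6$ is a small constant. Choosing $C_0$ large makes $b$ exceed any required constant.

*The gadget.* We use a two-lift [2] of a complete digraph. Let $K=\{o\}\cup K_1\cup K_2$ be a disjoint union with $|K_1|=|K_2|=b$. Let $Y$ be a $0/1$ matrix indexed by $K$ and supported on $K_1\times K_2$. Let $t$ be its number of ones. The gadget has node set $K\times\{0,1\}$, with an arc from $(u,j)$ to $(v,j\oplus Y_{uv})$ for all $u\ne v$ and both $j$.

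All in-degrees and out-degrees equal $2b$. Order each adjacency list by first coordinate. Each query is then answered by at most one of the $b^2$ free bits of $Y$, and we reveal that bit to the algorithm.

Put $h=2b+2$. On vectors that are antisymmetric in the second coordinate, $I+L$ acts as $hI+2Y-\mathbf 1\mathbf 1^\top$. Since $Y^2=0$, we have $(hI+2Y)^{-1}=I/h-2Y/h^2$, and hence
$$1-\mathbf 1^\top(hI+2Y)^{-1}\mathbf 1=(h+2t)/h^2 .$$
Row $o$ and column $o$ of $Y$ are zero. By the Sherman–Morrison formula, the inverse on the antisymmetric subspace has $(o,o)$ entry $1/h+1/(h+2t)$. On symmetric vectors the same computation applies with $Y=0$ and gives $2/h$. The diagonal entry of the forest matrix at $(o,0)$ is the average of the two:
$$\omega(t)=\frac3{2h}+\frac1{2(h+2t)}\le\frac2h .$$
For $t,t'\le10b$ we have $|\omega(t)-\omega(t')|\ge|t-t'|/(121h^2)$. So one output can have relative error at most $\epsilon$ for at most $484\epsilon h+1$ values $t\le10b$.

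*The distribution.* Take $\lfloor n/(4b+2)\rfloor\ge1$ disjoint gadgets, and add isolated nodes to reach $n$ nodes. There are at most $2bn\le m$ arcs. Set each free bit to $1$ independently with probability $1/b$.

Fix a gadget. By Markov's inequality, $\Pr(t>10b)\le0.1$. Given the algorithm's random choices and all revealed bits, the remaining bits keep their product distribution. If at least $b^2/2$ of them remain, their sum is binomial with variance at least $b/4$. Every value of $t$ then has conditional probability $O(b^{-1/2})$.

Let $p$ be the probability that more than half the bits of this gadget are revealed. The estimate at $(o,0)$ is correct with probability at most
$$p+0.1+O\big(\epsilon\sqrt b+b^{-1/2}\big).$$
For small $c$ and large $C_0$, the last term is at most $0.1$. Success probability $2/3$ then forces $p\ge0.4$, so the algorithm reveals at least $b^2/5$ bits of the gadget in expectation.

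Summing over the gadgets gives $\Omega(nb)=\Omega(\min\{m,n/\epsilon^2\})$ expected queries under this distribution, and hence on some input. ∎
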